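# Global Error Bounds without Strong Monotonicity on Hadamard Manifolds: Random Killing Perturbations and a Characterization of Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study merely monotone generalized mixed variational inequalities on Hadamard manifolds, perturbed by a random Killing field. Such fields are the only smooth mean-zero noise that always preserves monotonicity. Let the manifold be symmetric, of dimension $n$ and curvature in $[-k^2,0]$, and let the noise be Gaussian of level $\sigma$. With probability at least $1-\delta$, any solution within distance $R$ of the base point is unique, and the distance to it, truncated at $\min\{R,1/(k\sqrt n)\}$, is everywhere at most $O(R\sqrt n/(\sigma\delta))$ times the residual. This constant is independent of the data and of the curvature, and its order is optimal over the class of symmetric spaces. Global error bounds for regularized gap functions follow. On bounded domains they hold without truncation, with polynomial constants. On a homogeneous non-symmetric manifold, nondegenerate noise still gives an error bound almost surely, but the worst-case constant grows at least exponentially in $R$. On a non-homogeneous manifold, even uniqueness can fail for every Killing perturbation.

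**Keywords** Hadamard manifold · Generalized mixed variational inequality · Gap function · Global error bound · Symmetric space · Smoothed analysis

**Mathematics Subject Classification** 58E35 · 49J40 · 53C35 · 90C31

## 1 Introduction

Variational inequalities model equilibria in optimization, mechanics and economics [1]. A gap function turns such a problem into a minimization problem, and an error bound certifies that a point with a small gap is near a solution [2–4]. Error bounds also underlie most proofs of linear convergence. The classical Lipschitzian bounds require strong monotonicity or polyhedral structure [1, 5], and they can fail for a general monotone problem.

Variational inequalities on Hadamard manifolds were introduced by Németh [6], and the corresponding resolvent theory was developed in [7, 8]. This setting contains problems that are not monotone in the Euclidean sense. Li, Zhou and Huang [9] constructed regularized gap functions for generalized mixed variational inequalities on Hadamard manifolds. They proved global error bounds when the field is $\phi$-strongly pseudomonotone with modulus $\mu$ and the regularization parameter exceeds $1/(2\mu)$. The later extensions known to us, such as [10], retain a hypothesis of this kind. It is therefore natural to ask whether a typical monotone problem has an error bound, and how large its constant is.

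In linear spaces, Mignot's theorem [11] yields a local error bound for almost every constant perturbation; see also [12]. Quantitative results in the spirit of smoothed analysis [13] are available for matrix games [14] and random linear programs [15]. Related work treats stability radii over polytopes [16], near-maximizers of Gaussian processes [17] and random tilts in stochastic optimization [18]. We know of no such analysis for monotone vector fields on curved spaces. There, constant fields are generally unavailable. Their place is taken by Killing fields, which rotate and grow exponentially, and estimates made in normal coordinates lose factors exponential in the radius.

In this paper, we answer the question for Killing perturbations on every finite-dimensional Hadamard manifold. There are three cases.

1. On a **symmetric** manifold, Gaussian noise gives, with probability at least $1-\delta$, a truncated global error bound with constant $O(R\sqrt n/(\sigma\delta))$ at any solution within distance $R$ of the base point (Theorem 4.1). Curvature enters only through the truncation radius. On bounded domains, the quadratic estimates of [9] then hold for the perturbed monotone problem, for all regularization parameters and with polynomial constants (Corollary 4.1).
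2. On a **homogeneous non-symmetric** manifold, noise with a density gives such a bound almost surely. For every noise distribution, however, the worst-case constant is at least exponential in $R$ (Theorem 5.1).
3. On a **non-homogeneous** manifold, some monotone problem has a segment of solutions under every Killing perturbation (Theorem 5.1).

Thus subexponential constants characterize symmetric spaces. The flat case is included in Theorem 4.1, but the contribution claimed here concerns curved spaces. On positive definite matrices, for example, the theorem applies to algebraic Riccati equations with a noisy system matrix.

We use several known ideas. Bounding the derivative of a monotone map through the area formula goes back to Alberti and Ambrosio [19], and the area formula is applied to random tilts in [18]. Averaging one-dimensional maximal inequalities over directions is the method of rotations [20]. We also use Hopf's maximal ergodic theorem [21] and a structure theorem of Caprace and Monod [22]. Two further ingredients remove the exponential losses: an identity that turns Tikhonov regularization into a shift of the Killing parameter, and a flow in parameter space that follows the moving solution.

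Section 2 collects the preliminaries. Section 3 passes from residual estimates to gap functions. Section 4 treats symmetric manifolds, and Sect. 5 treats all the others.

## 2 Preliminaries

We refer to [23–25] for the geometric background, and to [26] for Rademacher's theorem and the area formula.

Throughout, $M$ is a Hadamard manifold of dimension $n\ge1$ with distance $d$ and base point $o$. We write $L_{x,y}$ for parallel transport along the geodesic from $x$ to $y$, $\bar B(x,r)$ for a closed ball, and $\iota_K$ for the indicator function of $K$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Definition 2.1** Let $\beta\ge0$. A set-valued vector field $F$ is *$\beta$-monotone* iff
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le-\beta d^2(x,y),\qquad \forall x,y\in M,\ u\in F(x),\ v\in F(y).$$
It is *monotone* iff this holds with $\beta=0$.

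For each $z\in M$, the field $x\mapsto-\exp_x^{-1}z$ is $1$-monotone; see [9, Proposition 2.3].

We call $(F,\phi)$ *admissible* iff $F$ is monotone and upper semicontinuous on $M$, with non-empty compact convex values, and $\phi:M\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The problem GMVI$(F,\phi)$ of [9] is to find $x^*\in\operatorname{dom}\phi$ such that
$$\exists u^*\in F(x^*):\quad\langle u^*,\exp_{x^*}^{-1}y\rangle+\phi(y)-\phi(x^*)\ge0,\qquad\forall y\in M.\tag{1}$$
Put
$$\partial\phi(x):=\{u\in T_xM:\phi(y)\ge\phi(x)+\langle u,\exp_x^{-1}y\rangle,\ \forall y\in M\},\qquad A:=F+\partial\phi .$$
Then $A$ is monotone, and (1) says that $0\in A(x^*)$. The *residual* of the problem is
$$\operatorname{res}(x):=\inf\{\|w\|:w\in A(x)\},\qquad\inf\emptyset=+\infty.$$

**Definition 2.2** Let $\kappa>0$ and $0<\rho\le\infty$. A solution $x^*$ *satisfies* EB$(\kappa,\rho)$ iff
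$$\min\{d(x,x^*),\rho\}\le\kappa\operatorname{res}(x),\qquad\forall x\in M.$$

Such a solution is unique. Truncation is unavoidable on unbounded domains, since the residual may be bounded.

The proximal mapping $P^\phi(z):=\operatorname{argmin}_y\{\phi(y)+\frac12d^2(y,z)\}$ is single-valued and nonexpansive [25]. Differentiating along geodesics from $x=P^\phi(z)$ gives $\exp_x^{-1}z\in\partial\phi(x)$. If $B$ is a closed ball, then $\partial\phi\subseteq\partial(\phi+\iota_B)$ on $B$, with equality in its interior. The next facts are standard in similar settings [6–8].

**Proposition 2.1** *Let $(F,\phi)$ be admissible.*

(i) *If $\operatorname{dom}\phi$ is bounded, then (1) has a solution.*

(ii) *For $\alpha>0$ and $x\in M$, there is a unique $y=:J_\alpha x$ with $\alpha^{-1}\exp_y^{-1}x\in A(y)$. The map $J_\alpha$ is nonexpansive. Its fixed points are the solutions of (1), and they form a convex set.*

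*Proof* (i) Use normal coordinates at $o$ and trivialize $TM$. Choose a closed ball $B$ about $o$ containing $\operatorname{dom}\phi$, and a closed Euclidean ball $U$ containing $F(B)$. By Kakutani's theorem,
$$(x,u)\mapsto\{P^\phi(\exp_x(-u))\}\times F(x)$$
has a fixed point in $B\times U$. At that point, $u\in F(x)$ and $-u\in\partial\phi(x)$.

(ii) Choose $p$ and $w\in A(p)$; any proximal point can serve as $p$. Apply (i) to the field $F-\alpha^{-1}\exp^{-1}_{(\cdot)}x$ and the function $\phi+\iota_{\bar B(p,r)}$. By $\alpha^{-1}$-monotonicity, the solution $y$ satisfies $d(y,p)\le\|\alpha w-\exp_p^{-1}x\|$. For large $r$ it is therefore interior to the ball, which proves existence.

Let $y,y'$ correspond to $x,x'$. By monotonicity of $A$, the convex function
$$t\mapsto d^2\big(\exp_y(t\exp_y^{-1}x),\ \exp_{y'}(t\exp_{y'}^{-1}x')\big)$$
has nonnegative derivative at $0$. Hence $d(y,y')\le d(x,x')$, which also proves uniqueness. Finally, a nonexpansive map that fixes two points fixes the unique geodesic between them. □

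A smooth field $V$ is a *Killing field* iff its flow consists of isometries. Equivalently, $\langle V,\gamma'\rangle$ is constant along every geodesic $\gamma$, that is,
$$\langle V(x),\exp_x^{-1}y\rangle+\langle V(y),\exp_y^{-1}x\rangle=0,\qquad\forall x,y\in M.\tag{2}$$
Thus subtracting a Killing field preserves $\beta$-monotonicity. No other smooth mean-zero noise does so, even for $F=0$.

**Proposition 2.2** *Let $V$ be a random smooth vector field with $\mathbb EV(x)=0$ for all $x$. If $-V$ is almost surely monotone, then $V$ is almost surely a Killing field.*

*Proof* For fixed $x,y$, the left side of (2) is nonnegative and has mean zero. So almost surely it vanishes on a countable dense set of pairs, and then everywhere by continuity. □

The manifold $M$ is *homogeneous* iff its isometry group is transitive. It is *symmetric* iff the geodesic reflection at every point is an isometry. Symmetric manifolds are homogeneous.

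Let $M$ be symmetric. For $\theta\in T_oM$, there is a unique Killing field $V_\theta$ with $V_\theta(o)=\theta$ and $\nabla V_\theta(o)=0$. It depends linearly on $\theta$, and in $\mathbb R^n$ it is the constant field $\theta$. Define
$$E_x\theta:=V_\theta(x),\qquad W_\eta(x):=L_{o,x}\eta\qquad(\theta,\eta\in T_oM).$$

**Lemma 2.1** *Let $M$ be symmetric with sectional curvature in $[-k^2,0]$, and let $x\in M$.*

(i) *$E_x$ is invertible, $\|E_x^{-1}\|\le1$, and $E_x(\exp_o^{-1}x)=-\exp_x^{-1}o$.*

(ii) *$H_x:=E_x\circ D(\exp_o^{-1})(x)$ is self-adjoint and $H_x\ge I$.*

(iii) *$\|\nabla V_\theta(x)\|\le k\|V_\theta(x)\|$ and $\|\nabla W_\eta(x)\|\le k\|\eta\|$.*

(iv) *For fixed $y$, the field $X=\exp_{(\cdot)}^{-1}y$ satisfies $\|\nabla X(x)+I\|\le k\,d(x,y)$.*

*Proof* Put $z=\exp_o^{-1}x$, and identify the tangent spaces along $t\mapsto\exp_otz$ by parallel transport. The curvature tensor $\mathcal R$ is then constant. Let $\Lambda$ be the positive semidefinite square root of $a\mapsto-\mathcal R(a,z)z$. We have $\Lambda z=0$ and $\|\Lambda\|\le k\|z\|$. The Jacobi equation gives
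$$V_\theta(\exp_otz)=\cosh(t\Lambda)\theta,\qquad D(\exp_o^{-1})(x)=\frac{\Lambda}{\sinh\Lambda},$$
where functions of $\Lambda$ are extended continuously at $0$. Hence $E_x=\cosh\Lambda$ and $H_x=\Lambda\coth\Lambda$, which proves (i) and (ii). With $y$ as base point, the Jacobi equation also gives $\nabla X=-\Lambda\coth\Lambda$. Since $1\le t\coth t\le1+t$ for $t\ge0$, (iv) follows.

The curvature operator of $M$ on bivectors is negative semidefinite. Indeed, on each irreducible non-flat factor, $\langle\mathcal R(z,a)c,b\rangle$ is a positive multiple of the Killing form evaluated at $[z,a]$ and $[b,c]$, and this form is negative definite on the isotropy algebra. The Cauchy–Schwarz inequality therefore yields $|\langle\mathcal R(z,a)c,b\rangle|\le\|\Lambda a\|\,k\|b\|\|c\|$, that is,
$$\|\mathcal R(z,a)\|\le k\|\Lambda a\|.\tag{3}$$

A Killing field satisfies $\nabla_z(\nabla V)=\mathcal R(z,V)$. Thus $\nabla V_\theta(x)=\mathcal R(z,a)$ with $a=\int_0^1\cosh(t\Lambda)\theta\,dt$, and
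$$\|\Lambda a\|=\|\sinh(\Lambda)\theta\|\le\|V_\theta(x)\|.$$
Varying the radial geodesic gives $\nabla_hW_\eta=\mathcal R(z,a')\eta$ with $a'=\int_0^1\frac{\sinh t\Lambda}{\sinh\Lambda}h\,dt$, and
$$\|\Lambda a'\|=\|\tanh(\Lambda/2)h\|\le\|h\|.$$
Now (iii) follows from (3). □

In the next lemma, $\mathbb P$ is the standard Gaussian measure on $\mathbb R^n$, and $\operatorname{div}_{\mathbb P}Z(\theta):=\operatorname{div}Z(\theta)-\langle\theta,Z(\theta)\rangle$.

**Lemma 2.2** *Let $Z$ be a bounded Lipschitz vector field on $\mathbb R^n$ with flow $\Phi_s$. Let $\rho,\nu>0$, and let $g\in L^1(\mathbb P)$ satisfy $g\ge\rho|\operatorname{div}_{\mathbb P}Z|$ almost everywhere. Then, for $\theta$ outside a set of probability at most $\mathbb Eg/\nu$,*
$$\int_0^sg(\Phi_\tau\theta)\,d\tau\le2\nu s,\qquad 0<s\le\frac{\rho}{4\nu}.\tag{4}$$

*Proof* Put $j_s(\theta)=\exp\int_0^s\operatorname{div}_{\mathbb P}Z(\Phi_\tau\theta)\,d\tau$. By Liouville's formula for Lipschitz flows [27], the operators $U_sh:=j_s\cdot(h\circ\Phi_s)$ form a strongly continuous group of positive isometries of $L^1(\mathbb P)$.

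Hopf's theorem [21] states that, for a positive contraction $U$ of $L^1$ and $h\in L^1$, the integral of $h$ over $\{\sup_m\sum_{i=0}^mU^ih>0\}$ is nonnegative. Apply it to $U_t$ and $h_t=t^{-1}\int_0^tU_\tau(g-\nu)\,d\tau$, with $t=2^{-l}$. As $l\to\infty$, we have $h_t\to g-\nu$ in $L^1$, and the sets increase to
$$\Omega:=\Big\{\theta:\int_0^sU_\tau(g-\nu)(\theta)\,d\tau>0\text{ for some }s>0\Big\}.$$
Hence $\int_\Omega(g-\nu)\,d\mathbb P\ge0$, and so $\mathbb P(\Omega)\le\mathbb Eg/\nu$.

For almost every $\theta\notin\Omega$ and all $s>0$,
$$\rho\,|j_s-1|\le\int_0^sg(\Phi_\tau\theta)j_\tau\,d\tau\le\nu\int_0^sj_\tau\,d\tau .$$
Gronwall's inequality gives $|j_s-1|\le e^{\nu s/\rho}-1<\frac13$ for $s\le\rho/(4\nu)$. Inserting $\frac23\le j_\tau\le\frac43$ in the right-hand inequality proves (4). □

## 3 Gap Functions for Monotone Mixed Variational Inequalities

In this section, $M$ is any Hadamard manifold and $(F,\phi)$ is admissible. For $\alpha,\lambda>0$, the gap functions of [9] are
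$$f_\alpha(x):=\inf_{u\in F(x)}\ \sup_{y\in\operatorname{dom}\phi}\Big\{-\langle u,\exp_x^{-1}y\rangle+\phi(x)-\phi(y)-\frac1{2\alpha}d^2(x,y)\Big\},$$
$$\varphi_{f,\alpha,\lambda}(x):=\inf_{z\in M}\{f_\alpha(z)+\lambda d^2(x,z)\}.$$
Both are nonnegative and vanish at solutions. In [9, Lemma 3.2], $f_\alpha$ is compared with a forward–backward step. We compare it with the full resolvent instead, which allows us to work without Lipschitz continuity of $F$.

**Lemma 3.1** *Let $x\in M$ and $y=J_\alpha x$. Then*

(i) $\alpha\operatorname{res}(y)\le d(x,y)\le\alpha\operatorname{res}(x)$;

(ii) $d^2(y,x^*)+d^2(x,y)\le d^2(x,x^*)$ *for every solution* $x^*$;

(iii) $f_\alpha(x)\ge\frac1{2\alpha}d^2(x,y)$.

*Proof* The first inequality in (i) follows from the definition of $y$. For $w\in A(x)$, monotonicity gives $\alpha^{-1}d^2(x,y)\le-\langle w,\exp_x^{-1}y\rangle$, which proves the second. Monotonicity also gives $\langle\exp_y^{-1}x,\exp_y^{-1}x^*\rangle\le0$, so (ii) follows from the comparison law of cosines.

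For (iii), write $\alpha^{-1}\exp_y^{-1}x=v+\zeta$ with $v\in F(y)$ and $\zeta\in\partial\phi(y)$. For every $u\in F(x)$,
$$-\langle u,\exp_x^{-1}y\rangle+\phi(x)-\phi(y)\ge\langle v+\zeta,\exp_y^{-1}x\rangle=\alpha^{-1}d^2(x,y).$$
It remains to use this $y$ in the supremum defining $f_\alpha$. □

**Lemma 3.2** *Let $x^*$ be a solution and $0<\rho<\infty$. If $d(x,x^*)\le\kappa\operatorname{res}(x)$ on $\bar B(x^*,\rho)$, then $x^*$ satisfies* EB$(\kappa,\rho)$.

*Proof* The solution $x^*$ is isolated, hence unique by convexity of the solution set. Suppose that $d(x,x^*)>\rho$ and $r:=\operatorname{res}(x)<\infty$. Put $x_j=J_\alpha^jx$. By Lemma 3.1(ii), this sequence is bounded and its steps tend to zero. Its cluster points are therefore solutions, so $x_j\to x^*$.

By Lemma 3.1(i), all its residuals are at most $r$ and all its steps are at most $\alpha r$. The first iterate in $\bar B(x^*,\rho)$ thus satisfies $\rho-\alpha r\le d(x_j,x^*)\le\kappa r$. Letting $\alpha\downarrow0$ gives $\rho\le\kappa r$. □

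**Theorem 3.1** *Suppose that $x^*$ satisfies* EB$(\kappa,\rho)$. *Let $\alpha,\lambda>0$, and put $d_\rho:=\min\{d,\rho\}$ and $c:=\alpha/(2(\alpha+\kappa)^2)$. Then, for all $x\in M$,*
$$f_\alpha(x)\ge c\,d_\rho^2(x,x^*),\qquad \frac{c\lambda}{c+\lambda}\,d_\rho^2(x,x^*)\le\varphi_{f,\alpha,\lambda}(x)\le\lambda d^2(x,x^*),\tag{5}$$
$$d^2(J_\alpha x,x^*)+\frac{\alpha^2}{\kappa^2}\,d_\rho^2(J_\alpha x,x^*)\le d^2(x,x^*).\tag{6}$$

*Proof* Let $y=J_\alpha x$. By Lemma 3.1(i), $d_\rho(y,x^*)\le(\kappa/\alpha)d(x,y)$. Together with Lemma 3.1(ii), this proves (6).

Since $d_\rho$ is a metric, we also have $d_\rho(x,x^*)\le(1+\kappa/\alpha)d(x,y)$, and Lemma 3.1(iii) gives the bound for $f_\alpha$. The lower bound for $\varphi_{f,\alpha,\lambda}$ follows from $ca^2+\lambda b^2\ge\frac{c\lambda}{c+\lambda}(a+b)^2$ and the triangle inequality. For the upper bound, take $z=x^*$. □

*Remark 3.1* For $\rho=\infty$, (5) has the form of Lemma 4.1 and Theorem 4.1 of [9], with no restriction on $\alpha$. In that case (6) says that the proximal point method converges linearly from every starting point.

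## 4 Global Error Bounds on Symmetric Hadamard Manifolds

In this section, $M$ is symmetric with sectional curvature in $[-k^2,0]$. We read $1/(k\sqrt n)$ as $+\infty$ when $k=0$.

In Lemmas 4.1–4.3, $(F,\phi)$ is admissible, $\operatorname{dom}\phi\subseteq\bar B(o,R)$, and $\theta$ is a standard Gaussian vector in $T_oM$. Fix $\varepsilon>0$ and put
$$A_\varepsilon(x):=A(x)-\varepsilon\exp_x^{-1}o .$$
The field $A_\varepsilon-V_\theta$ is $\varepsilon$-monotone. By Proposition 2.1(i), it has a zero $x(\theta)$, which is unique. The probabilistic estimates below do not depend on $\varepsilon$.

**Lemma 4.1** *If $w\in A_\varepsilon(y)-V_\theta(y)$ and $x'=x(\theta')$, then*
$$\langle V_{\theta'-\theta}(x'),\exp_{x'}^{-1}y\rangle+\varepsilon d^2(x',y)\le\|w\|\,d(x',y).\tag{7}$$
*The map $x(\cdot)$ is Lipschitz. Wherever it is differentiable, the operator $N(\theta):=Dx(\theta)\circ E_{x(\theta)}^{-1}$ on $T_{x(\theta)}M$ satisfies $\langle Nh,h\rangle\ge0$ for all $h$.*

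*Proof* We have $V_{\theta'-\theta}(x')\in A_\varepsilon(x')-V_\theta(x')$, so (7) follows from $\varepsilon$-monotonicity. Now take $y=x(\theta)$ and $w=0$. Then $\varepsilon d(x',y)\le\|E_{x'}\|\|\theta'-\theta\|$, and $\|E_{x'}\|$ is bounded on $\bar B(o,R)$. For the last assertion, set $\theta'=\theta+tE_y^{-1}h$ in (7), divide by $t^2$ and let $t\to0$. □

**Lemma 4.2** *We have $\mathbb E\operatorname{tr}N\le R\sqrt n$ and $\mathbb E\|N\|_{\rm HS}\le4R\sqrt n$.*

*Proof* Put $z(\theta)=\exp_o^{-1}x(\theta)$. This map is Lipschitz and $\|z\|\le R$. Write $E,H$ for $E_{x(\theta)},H_{x(\theta)}$. By Lemma 2.1(ii), $Dz=E^{-1}HNE$ almost everywhere. Thus $Dz$ is similar to
$$\tilde N:=H^{1/2}NH^{1/2}.$$
The symmetric parts of $N$ and $\tilde N$ are positive semidefinite. Since $H\ge I$,
$$\operatorname{tr}N\le\operatorname{tr}\tilde N,\qquad\|N\|_{\rm HS}\le\|\tilde N\|_{\rm HS}.$$
Gaussian integration by parts gives
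$$\mathbb E\operatorname{tr}\tilde N=\mathbb E\operatorname{div}z=\mathbb E\langle\theta,z\rangle\le R\sqrt n.$$

For $t>0$, consider $T\theta:=\theta+tz(\theta)$. At $x=x(\theta)$, Lemma 2.1(i) gives
$$V_{T\theta}(x)=V_\theta(x)-t\exp_x^{-1}o\in A_{\varepsilon+t}(x).$$
Hence $x(\theta)$ is the unique zero of $A_{\varepsilon+t}-V_{T\theta}$. So $T\theta$ determines $x(\theta)$, and therefore $\theta$. This shows that $T$ is injective.

The Gaussian density $p$ satisfies $p(\theta)=p(T\theta-tz(\theta))\le p(T\theta)e^{tR\|T\theta\|}$. By the area formula and injectivity,
$$\mathbb E\,|\det(I+t\tilde N)|=\int|\det DT(\theta)|\,p(\theta)\,d\theta\le\mathbb E\,e^{tR\|\theta\|}.$$
Moreover, $(I+t\tilde N)^*(I+t\tilde N)\ge I+t^2\tilde N^*\tilde N$, so $|\det(I+t\tilde N)|\ge t\|\tilde N\|_{\rm HS}$. Take $t=1/(R\sqrt n)$. Using $a\le1+a^2/4$, we obtain
$$\frac{\mathbb E\|\tilde N\|_{\rm HS}}{R\sqrt n}\le e\,\mathbb E\,e^{\|\theta\|^2/(4n)}=e\Big(1-\frac1{2n}\Big)^{-n/2}\le e\sqrt2<4 .$$
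This proves the second estimate. □

The next lemma turns these averages into one estimate that holds at all points simultaneously.

**Lemma 4.3** *Let $0<\delta<1$ and $\rho=\min\{R,1/(k\sqrt n)\}$. With probability at least $1-\delta$,*
$$\min\{d(y,x(\theta)),\rho\}\le\frac{5760R\sqrt n}{\delta}\,\|w\|,\qquad\forall y\in M,\ w\in A_\varepsilon(y)-V_\theta(y).\tag{8}$$

*Proof* *Step 1: a flow of parameters.* For $\eta\in T_oM$, define
$$Y_\eta(x):=E_x^{-1}W_\eta(x),\qquad Z_\eta(\theta):=Y_\eta(x(\theta)).$$
The field $Z_\eta$ on $T_oM$ is Lipschitz, and $\|Z_\eta\|\le\|\eta\|$. Differentiate the identity $V_{Y_\eta(x)}(x)=W_\eta(x)$. With $a=Y_\eta(x)$ held fixed, this gives
$$E_xDY_\eta(x)=\nabla W_\eta(x)-\nabla V_a(x).$$
By Lemma 2.1(iii), this operator has norm at most $2k\|\eta\|$. Since $\operatorname{div}Z_\eta=\operatorname{tr}(DY_\eta\,NE)=\operatorname{tr}(E\,DY_\eta\,N)$, we get
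$$|\operatorname{div}_{\mathbb P}Z_\eta(\theta)|\le\big(2k\sqrt n\,\|N\|_{\rm HS}+\|\theta\|\big)\|\eta\|.\tag{9}$$

*Step 2: good parameters.* Write $W=W_\eta(x(\theta))$ and set
$$g_\eta(\theta):=\langle NW,W\rangle+(1+k\rho\|\eta\|)\|NW\|+\rho\,|\operatorname{div}_{\mathbb P}Z_\eta(\theta)|,$$
with $g_\eta=0$ where $x(\cdot)$ is not differentiable. Let $\eta$ be standard Gaussian and independent of $\theta$. For fixed $\theta$, the vector $W$ is standard Gaussian. Also, $\operatorname{div}_{\mathbb P}Z_\eta(\theta)$ is linear in $\eta$, so its mean absolute value is at most the bracket in (9). By the Cauchy–Schwarz inequality and $k\rho\sqrt n\le1$,
$$\mathbb E_\eta\, g_\eta(\theta)\le\operatorname{tr}N+4\|N\|_{\rm HS}+R\|\theta\|.$$
Lemma 4.2 now gives $\mathbb E_{\theta,\eta}\,g_\eta(\theta)\le18R\sqrt n$.

Put $\nu=120R\sqrt n/\delta$, and let $\theta_\tau$ be the trajectory of $Z_\eta$ starting at $\theta$. Call the pair $(\theta,\eta)$ *good* iff (4) holds for $Z_\eta$ and $g_\eta$, and $x(\cdot)$ is differentiable at $\theta_\tau$ for almost every $\tau$. The latter condition holds almost surely by Fubini's theorem, because Lipschitz flows preserve null sets. By Lemma 2.2, a pair fails to be good with probability at most $18R\sqrt n/\nu=0.15\,\delta$.

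By Markov's inequality, with probability at least $1-\delta$ the parameter $\theta$ satisfies
$$\mathbb P_\eta\{(\theta,\eta)\text{ is not good}\}\le0.15.\tag{10}$$
We prove (8) for every such $\theta$.

*Step 3: choice of a direction.* Let $w\in A_\varepsilon(y)-V_\theta(y)$, and suppose that $\Delta:=d(y,x(\theta))>0$. A standard normal variable exceeds $1$ with probability greater than $0.158$. Hence, by (10), there is $\eta$ such that $(\theta,\eta)$ is good and
$$\langle W_\eta(x(\theta)),\exp_{x(\theta)}^{-1}y\rangle\ge\Delta .$$
Fix this $\eta$, and put
$$\Delta_0:=\min\{\Delta,\rho\},\qquad s:=\frac{\Delta_0}{22\nu},\qquad x_\tau:=x(\theta_\tau)\quad(0\le\tau\le s).$$
The curve $x_\tau$ is Lipschitz, with $\dot x_\tau=N(\theta_\tau)W_\eta(x_\tau)$ almost everywhere. Let $\ell$ be its length and let $S:=\int_0^s\langle\dot x_\tau,W_\eta(x_\tau)\rangle\,d\tau\ge0$. By (4),
$$S+(1+k\rho\|\eta\|)\,\ell\le\Delta_0/11.\tag{11}$$
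In particular, $k\ell\le1$ and $d(x_\tau,y)\le\frac{12}{11}\Delta$ for $0\le\tau\le s$.

*Step 4: the residual estimate.* By Lemma 2.1(iii) and (iv),
$$\frac d{d\tau}\langle W_\eta(x_\tau),\exp_{x_\tau}^{-1}y\rangle\ge-\langle W_\eta(x_\tau),\dot x_\tau\rangle-2k\|\eta\|\,\|\dot x_\tau\|\,d(x_\tau,y).$$
Integration gives
$$\langle W_\eta(x_s),\exp_{x_s}^{-1}y\rangle\ge\Delta-S-\tfrac{24}{11}k\|\eta\|\ell\Delta.\tag{12}$$

For fixed $\tau$, the Killing field $V_{\dot\theta_\tau}$ agrees with $W_\eta$ at $x_\tau$. Transport their common value in parallel along the curve to $x_s$. By Lemma 2.1(iii) and Gronwall's inequality, the transported vector differs from $V_{\dot\theta_\tau}(x_s)$ by at most $(e^{k\ell}-1)\|\eta\|\le2k\ell\|\eta\|$. It differs from $W_\eta(x_s)$ by at most $k\ell\|\eta\|$. Averaging over $\tau\in[0,s]$, we obtain
$$\|s^{-1}V_{\theta_s-\theta}(x_s)-W_\eta(x_s)\|\le3k\ell\|\eta\|.\tag{13}$$
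Combining (11)–(13) yields
$$\begin{aligned}
s^{-1}\langle V_{\theta_s-\theta}(x_s),\exp_{x_s}^{-1}y\rangle&\ge\Delta-S-\tfrac{60}{11}k\|\eta\|\ell\Delta\\
&\ge\Delta-\max\Big\{1,\frac{60\Delta}{11\rho}\Big\}\frac{\Delta_0}{11}\ \ge\ \frac\Delta2 .
\end{aligned}$$
Now (7) with $\theta'=\theta_s$ gives $s\Delta/2\le\frac{12}{11}\Delta\|w\|$. Therefore $\Delta_0=22\nu s\le48\nu\|w\|$, which is (8). □

We now remove the regularization and the assumption on the domain.

**Theorem 4.1** *Let $M$ be an $n$-dimensional symmetric Hadamard manifold with sectional curvature in $[-k^2,0]$, and let $(F,\phi)$ be admissible. Let $R,\sigma>0$ and $0<\delta<1$, and put*
$$\kappa:=\frac{12000\,R\sqrt n}{\sigma\delta},\qquad\rho:=\min\Big\{R,\frac1{k\sqrt n}\Big\}.$$
*If $\theta\sim\mathcal N(0,\sigma^2I)$ in $T_oM$, then with probability at least $1-\delta$, every solution of* GMVI$(F-V_\theta,\phi)$ *lying in $\bar B(o,R)$ satisfies* EB$(\kappa,\rho)$. *Such a solution is the only solution in $M$, and (5) and (6) hold for the perturbed problem for all $\alpha,\lambda>0$.*

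*Proof* Dividing $F$, $\phi$ and $\theta$ by $\sigma$, we may assume that $\sigma=1$. Put $\hat\phi=\phi+\iota_{\bar B(o,2R)}$. If $\hat\phi\equiv+\infty$, there is nothing to prove.

Otherwise, apply Lemma 4.3 to $(F,\hat\phi)$ with radius $2R$ and $\varepsilon=1/j$. With probability at least $1-\delta$, its conclusion holds for infinitely many $j$. Fix such a $\theta$, and let $\bar x$ be a cluster point of the corresponding regularized solutions.

Let $y\in\bar B(o,2R)$ and $w\in A(y)-V_\theta(y)$. Since $\partial\phi(y)\subseteq\partial\hat\phi(y)$, estimate (8) applies to $w-j^{-1}\exp_y^{-1}o$. Passing to the limit, we get
$$\min\{d(y,\bar x),\rho\}\le\kappa\|w\|.$$
Any solution $x^*\in\bar B(o,R)$ therefore equals $\bar x$. As $\bar B(x^*,\rho)\subseteq\bar B(o,2R)$, Lemma 3.2 gives EB$(\kappa,\rho)$. Theorem 3.1 gives the remaining assertions. □

**Corollary 4.1** *Assume in addition that $\operatorname{dom}\phi\subseteq\bar B(o,R)$, and put $\bar\kappa:=2\kappa\max\{1,kR\sqrt n\}$. With probability at least $1-\delta$,* GMVI$(F-V_\theta,\phi)$ *has a unique solution $x^*$, and it satisfies* EB$(\bar\kappa,\infty)$. *In particular, for all $\alpha,\lambda>0$ and $x\in M$,*
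$$f_\alpha(x)\ge c\,d^2(x,x^*),\qquad\frac{c\lambda}{c+\lambda}\,d^2(x,x^*)\le\varphi_{f,\alpha,\lambda}(x)\le\lambda d^2(x,x^*),$$
*where $c=\alpha/(2(\alpha+\bar\kappa)^2)$.*

*Proof* A solution exists by Proposition 2.1(i). The residual is infinite outside $\operatorname{dom}\phi$. On $\operatorname{dom}\phi$, we have $d(x,x^*)\le(2R/\rho)\min\{d(x,x^*),\rho\}$. Apply Theorems 4.1 and 3.1. □

We give two examples. The first shows that the order of $\kappa$ cannot be improved over the class of symmetric spaces. In the second, the Killing perturbation is ordinary noise in the data of a problem that is generally not monotone in the Euclidean sense.

*Example 4.1* Let $M$ have rank $l$, and identify a maximal flat through $o$ with $\mathbb R^l$. Let $0<\delta\le1/8$, and put
$$a=\frac R{\sqrt l},\qquad\mu=\frac{4\sigma\delta}{R\sqrt l},\qquad\phi=\iota_{[-a,a]^l},\qquad F(x)=-\mu\exp_x^{-1}o .$$
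Since $E_x=\cosh\Lambda$, the component of $V_\theta$ tangent to the flat is the constant vector $(\theta_1,\dots,\theta_l)$. The normal component is absorbed by $\partial\phi$.

If $|\theta_i|<\mu a$ for some $i$, then $\operatorname{res}(x)=\mu\,d(x,x^*)$ for $x$ near $x^*$ on the $i$th coordinate line through $x^*$. These $l$ events are independent, and each has probability at least $2\delta/l$. So with probability at least $1-e^{-2\delta}>\delta$, the property EB$(\kappa',\rho')$ forces
$$\kappa'\ge\frac{R\sqrt l}{4\sigma\delta},$$
whatever $\rho'>0$ is. For a product of hyperbolic planes of curvature $-k^2$ we have $l=n/2$, and this matches Theorem 4.1 up to an absolute factor.

*Example 4.2* Let $M$ be the space of real positive definite $m\times m$ matrices, with metric $\langle U,U'\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}U')$ and base point $o=I$. Here $\sqrt n\le m$, we may take $k=1$, and $V_\theta(X)=\frac12(\theta X+X\theta)$. For positive semidefinite $Q_1,Q_2$, consider the algebraic Riccati equation
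$$F(X):=XQ_1X-Q_2-C^{\mathsf T}X-XC=0 .$$
The field $XQ_1X-Q_2$ is the gradient of the geodesically convex function $\operatorname{tr}(Q_1X)+\operatorname{tr}(Q_2X^{-1})$, and $C^{\mathsf T}X+XC$ is a Killing field. Thus $F$ is monotone. This reflects the known contraction property of Riccati maps [28].

Let $C=C_0+\sigma\Gamma$, where $\Gamma$ has independent standard normal entries. Conditionally on the skew part of $\Gamma$, Theorem 4.1 applies with $\phi=0$ and noise level $2\sigma$. Hence, with probability at least $1-\delta$, any solution $X_*\in M$ with $\|\log X_*\|_{\rm HS}\le R$ satisfies
$$\min\Big\{\big\|\log(X_*^{-1/2}XX_*^{-1/2})\big\|_{\rm HS},\,R,\,\frac1m\Big\}\le\frac{6000\,Rm}{\sigma\delta}\,\big\|X^{-1/2}F(X)X^{-1/2}\big\|_{\rm HS}$$
for all $X\in M$. The constant does not involve $C_0$, $Q_1$ or $Q_2$. The extreme eigenvalues of $X_*$ enter only logarithmically, through $R$.

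## 5 Global Error Bounds on Non-symmetric Hadamard Manifolds

We now show that symmetry is necessary. Let $\mathfrak g$ be the finite-dimensional space of all Killing fields on $M$.

**Lemma 5.1** *Let $v\in T_pM$ be a unit vector, $\gamma(s)=\exp_psv$ and $\mu\ge0$. Put $F(x)=-\mu\exp_x^{-1}p$ and $\phi=\iota_{\gamma([-1,1])}$. For every $V\in\mathfrak g$, the residual of* GMVI$(F-V,\phi)$ *satisfies*
$$\operatorname{res}(\gamma(s))=|\mu s-\langle V(p),v\rangle|,\qquad|s|<1.$$

*Proof* We have $\partial\phi(\gamma(s))=\gamma'(s)^\perp$ and $F(\gamma(s))=\mu s\gamma'(s)$, and $\langle V,\gamma'\rangle$ is constant. □

We use the following part of [22, Theorem 1.6]. Let $X$ be a proper CAT(0) space with finite-dimensional Tits boundary, whose isometry group fixes no point at infinity. Then there is a non-empty invariant closed convex set $X'\subseteq X$ whose isometry group has an open subgroup of finite index of the form
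$$S_1\times\dots\times S_p\times(\mathbb R^l\rtimes O(l))\times D .$$
Here the $S_i$ are almost connected simple Lie groups with trivial center, and $D$ is totally disconnected. The Tits boundary is finite-dimensional whenever the isometry group acts cocompactly [29].

**Lemma 5.2** *Let $M$ be homogeneous and not symmetric. There is $h>0$ such that, for every $t>0$, some point $p$ with $d(o,p)=t$ and some unit vector $v\in T_pM$ satisfy*
$$|\langle V(p),v\rangle|\le e^{-ht/n}\|V(o)\|,\qquad\forall V\in\mathfrak g .$$

*Proof* We first show that the isometry group fixes a point at infinity. Otherwise the quoted theorem applies, and $X'=M$ by homogeneity. The identity component of the isometry group is then $G=S\times(\mathbb R^l\rtimes SO(l))$, with $S$ semisimple and center-free. This group has a maximal compact subgroup $K$ for which $(G,K)$ is a Riemannian symmetric pair. By Cartan's fixed point theorem and maximality, $K$ is the stabilizer of a point. Thus $M=G/K$ with an invariant metric, so $M$ is symmetric [24, Chap. IV]. This is a contradiction.

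Let $b$ be a Busemann function of a fixed point at infinity. It is convex and of class $C^2$ [30]. Isometries change $b$ only by constants, so they preserve $\operatorname{grad}b$. By homogeneity, $\operatorname{div}\operatorname{grad}b$ is a constant $h\ge0$. If $h=0$, then $\operatorname{grad}b$ is parallel and $M$ splits off a line in its direction. Reflecting this line moves the fixed point at infinity, which is impossible. Hence $h>0$.

The flow $\psi_t$ of $-\operatorname{grad}b$ moves points along unit speed geodesics and commutes with all isometries. With $p=\psi_t(o)$, it follows that
$$V(p)=D\psi_t(o)V(o)\quad(V\in\mathfrak g),\qquad|\det D\psi_t(o)|=e^{-ht}.$$
The least singular value of $D\psi_t(o)$ is therefore at most $e^{-ht/n}$. Take for $v$ a corresponding left singular vector. □

**Theorem 5.1** *Let $M$ be a Hadamard manifold and let $V$ be a random element of $\mathfrak g$.*

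(i) *Suppose that $M$ is homogeneous and that $V$ has a density on $\mathfrak g$. For each admissible $(F,\phi)$, almost surely every solution of* GMVI$(F-V,\phi)$ *satisfies* EB$(\kappa,1)$ *for some finite $\kappa$.*

(ii) *Suppose that $M$ is homogeneous and not symmetric. There are $c>0$ and admissible pairs $(F_R,\phi_R)$, $R>1$, depending only on $M$ and $o$, with $\operatorname{dom}\phi_R\subseteq\bar B(o,R)$ and the following property. With probability tending to $1$ as $R\to\infty$,* GMVI$(F_R-V,\phi_R)$ *has a solution that fails* EB$(\kappa,\rho)$ *for all $\kappa<e^{cR}$ and $\rho>0$.*

(iii) *Suppose that $M$ is not homogeneous. There is an admissible pair $(F,\phi)$ with bounded domain such that* GMVI$(F-V,\phi)$ *has infinitely many solutions for every $V\in\mathfrak g$.*

*Proof* (i) Let $J=J_1$ be the resolvent of $A$. We have $w\in A(x)$ iff $J(\exp_xw)=x$, so the graph of $A$ is closed. For each integer $j\ge1$, the set of $V$ having a solution in $\bar B(o,j)$ is therefore closed. So is the set of $V$ having such a solution with EB$(j,1)$. Thus the exceptional set is Borel, and the same holds when solutions are restricted to an open set.

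By homogeneity, $M$ is covered by countably many open sets $U$, each with an $n$-dimensional subspace $\mathfrak p\subseteq\mathfrak g$ for which the evaluation map $E_x:\mathfrak p\to T_xM$ is invertible at all $x\in U$. Fix the component of $V$ in a complement of $\mathfrak p$ and absorb it into $F$. By Fubini's theorem, it suffices to treat solutions in $U$ for almost every $V\in\mathfrak p$.

On the open set $J^{-1}(U)$, the map
$$\Theta(z):=E_{Jz}^{-1}\exp_{Jz}^{-1}z\in\mathfrak p$$
is locally Lipschitz. By Rademacher's theorem and the area formula, the points at which $\Theta$ has no invertible derivative are mapped to a null set. Let $V$ lie outside this null set, and let $x^*\in U$ be a solution. The point $z^*=\exp_{x^*}V(x^*)$ satisfies $Jz^*=x^*$ and $\Theta(z^*)=V$. Hence $d(z,z^*)\le C\|\Theta(z)-V\|$ for some $C$ and all $z$ near $z^*$.

For $x\in U$ and $w\in A(x)-V(x)$, put $z=\exp_x(V(x)+w)$. Then $Jz=x$ and $\Theta(z)-V=E_x^{-1}w$. So there are $\rho\in(0,1)$ and $C'\ge1$ such that
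$$d(x,x^*)\le d(z,z^*)\le C'\|w\|$$
whenever $d(x,x^*)\le\rho$ and $\|w\|\le\rho$. If $d(x,x^*)\le\rho<\|w\|$, the inequality $d(x,x^*)\le C'\|w\|$ is trivial. Lemma 3.2 gives EB$(C',\rho)$, which implies EB$(C'/\rho,1)$.

(ii) Apply Lemma 5.2 with $t=R-1$. Put $c=h/(2n)$, and take the pair of Lemma 5.1 with $\mu=e^{-cR}$. The event $\|V(o)\|<e^{c(R-2)}$ has probability tending to $1$. On this event, $|\langle V(p),v\rangle|<\mu$. So there is a solution $x^*$ in the interior of the segment, and $\operatorname{res}(x)=\mu\,d(x,x^*)$ at nearby points of the segment. Thus EB$(\kappa,\rho)$ forces $\kappa\ge1/\mu=e^{cR}$.

(iii) If Killing fields spanned every tangent space, all orbits of the isometry group would be open, and $M$ would be homogeneous. Hence some unit vector $v\in T_pM$ is orthogonal to $V(p)$ for all $V\in\mathfrak g$. Apply Lemma 5.1 with $\mu=0$. □

Theorems 4.1 and 5.1 give the following characterization.

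**Corollary 5.1** *For a Hadamard manifold $M$, the following statements are equivalent:*

(i) *$M$ is symmetric;*

(ii) *there are a random Killing field $V$ and a function $\kappa(R)=e^{o(R)}$, as $R\to\infty$, with the following property. For every admissible $(F,\phi)$ and every $R>0$, with probability at least $1/2$, each solution of* GMVI$(F-V,\phi)$ *in $\bar B(o,R)$ satisfies* EB$(\kappa(R),\rho)$ *for some $\rho>0$;*

(iii) *statement* (ii) *holds with $V$ centered Gaussian and $\kappa(R)$ linear in $R$.*

## 6 Conclusions

We have determined the Hadamard manifolds on which random Killing perturbations can replace the strong pseudomonotonicity assumed in [9]. Almost sure error bounds for all solvable admissible problems can be achieved exactly on homogeneous manifolds. Constants that are subexponential in the radius can be achieved exactly on symmetric manifolds. There the constant in the truncated bound is $O(R\sqrt n/(\sigma\delta))$, independently of the curvature.

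Two quantitative questions remain open. We do not know whether the factor $\max\{1,kR\sqrt n\}$ in the untruncated bound of Corollary 4.1 is necessary. Also, for a fixed symmetric space of rank $l\ll n$, Example 4.1 leaves a gap between $\sqrt l$ and $\sqrt n$.
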